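# The Worst-Task Error of Cross-learning: Sharp Limits for Gaussian Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-learning fits several tasks under the constraint that their parameters lie in a common Euclidean ball. For two scalar Gaussian means and the true radius, Cerviño et al. proved that the mean squared error of each task is at most 3/4 of that of its sample mean. We determine what remains of this guarantee for $N$ Gaussian means in $\mathbb R^d$ with identity covariance, where separate estimation has error $d$. Our results concern the worst case over the means as $N\to\infty$. With the true radius, the worst task has error $(0.1012\ldots+o(1))N$ for every fixed $d\ge2$, and $(2+o(1))d$ for $d\ge N/8$. In our fixed-dimensional example, every rule for tuning the radius that gains a constant on average gives one task an error linear in $N$. Part of the loss is forced by the constraint itself. Among all estimators whose output fits in a ball of the true radius, the minimax worst-task error at the least favorable radius is $d+2(\frac{d}{d+1})^2\log N+O(\log^{2/3}N)$, uniformly in $d$. We attain this value by explicit estimators.

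**Index Terms:** Multi-task learning, negative transfer, constrained estimation, minimax lower bounds.

## I. Introduction

Multi-task learning shares data between related problems in order to solve them more accurately. Its success is usually measured by the error averaged over tasks, but the owner of one dataset will also want to know whether that particular task benefits. Cross-learning [1], [2] comes with a guarantee of this second kind. It constrains the parameters of all tasks to a ball with a free center. For two scalar Gaussian means and the true radius, it reduces the Mean Squared Error (MSE) of each task to at most 3/4 of that of the agnostic estimator, which treats the tasks separately [1, Claim 1]. Agorio et al. [3] later compared task-averaged errors for any number of tasks and any dimension. Their task-by-task comparison requires a radius at least as large as every distance between a true mean and a sample mean.

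Other estimators are known to improve an average at the expense of one component. James–Stein shrinkage can do badly on an atypical coordinate [4], and robust multi-task methods are designed to accommodate outlier tasks [5]. Closer to our setting, Lee [6] showed that a correct order restriction can inflate the error of a control mean that is compared with many treatments; see also [7], [8]. Our scalar example reduces to Lee's model, and we include it only for comparison. The closest lower bound over all constrained outputs that we know is that of Abowd et al. [9]. They show that differentially private counts pay at least a logarithmic factor on some query when they must be nonnegative and consistent. These works do not determine the worst-task error under a ball constraint with a free center.

In this paper, we show how far the 3/4 guarantee extends to many Gaussian tasks. From dimension two on, the worst-case error of cross-learning grows linearly in the number of tasks, although the constraint is correct. We find the sharp constant in every fixed dimension, and also when the dimension is large. We then prove that every estimator obeying the constraint pays a logarithmic excess error in the worst case. Finally, we construct estimators that match this bound, including its constant, uniformly in the dimension.

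## II. Problem Formulation

Each of $N\ge2$ tasks has $M$ independent Gaussian samples with covariance $\sigma^2I_d$. In units of $\sigma/\sqrt M$, the sample means are
$$X_j=\mu_j+Z_j,\qquad Z_j\sim\mathcal N(0,I_d)\ \text{independent}.$$
Let $r(\mu)=\min_c\max_j\|\mu_j-c\|$ be the radius of the smallest ball containing the means. The cross-learning estimator with radius $\epsilon$ solves
$$\min_{\{\hat\mu_j\},\,c}\ \sum_{j=1}^N\|X_j-\hat\mu_j\|^2\quad\text{subject to}\quad\|\hat\mu_j-c\|\le\epsilon,\quad j=1,\dots,N.\tag{PCL}$$
It is the projection of $X$ onto the convex set $\{r\le\epsilon\}$. If $r(\mu)\le\epsilon$, it therefore never increases the total squared error.

Write $\mathrm{mse}_i=\mathbb E\|\hat\mu_i-\mu_i\|^2$, which equals $d$ for the agnostic estimator $X_i$. Call an estimator *feasible* if its output always satisfies $r(\hat\mu)\le\epsilon$. This includes every method that keeps the constraint of (PCL) and changes the loss, the task weights or the algorithm. We study
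$$W_{\rm CL}=\sup_\mu\max_i\mathrm{mse}_i\quad\text{for (PCL) with }\epsilon=r(\mu),$$
$$W_*=\sup_{\epsilon>0}\ \inf_{\hat\mu\text{ feasible}}\ \sup_{r(\mu)=\epsilon}\ \max_i\mathrm{mse}_i.$$
In both cases the estimator knows the true radius. The guarantee of [1] says that $W_{\rm CL}\le3/4$ for $N=2$ and $d=1$.

For a standard normal $\xi$, let $\psi(b)=\mathbb E(\xi-b)_+$ and
$$\kappa=\max_{b\ge0}b\,\psi(b)=0.1012\ldots,$$
which is attained at $\beta\approx0.612$. Asymptotic notation refers to $N\to\infty$ and is uniform in $d$, unless stated otherwise.

**Claim 1.** *For $d\ge2$,*
$$(1-o(1))\max\{d,\kappa N\}\le W_{\rm CL}-d\le(1+o(1))\max\{d,N/8\}.$$
*For $2\le d\le N/\log^{17}N$, and in particular for fixed $d\ge2$, we have $W_{\rm CL}=(\kappa+o(1))N$. For $d=1$, we have $W_{\rm CL}=(2+o(1))\log N$.*

The linear loss cannot be removed by tuning the radius without giving up the average gain.

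**Claim 2.** *Fix $d\ge2$. There is a constant $C_d$ and, for each large $N$, a configuration $\mu$ with the following property. If (PCL), run with any measurable radius $\hat\epsilon(X)\ge0$, has $\frac1N\sum_j\mathrm{mse}_j\le d-\gamma$ with $\gamma>0$, then $\mathrm{mse}_1\ge\gamma^4N/C_d-C_d$.*

The next claim identifies the part of the loss that is due to the constraint.

**Claim 3.** *Uniformly in $d\ge1$,*
$$W_*=d+2\Big(\frac d{d+1}\Big)^2\log N+O(\log^{2/3}N).$$

The examples giving $\kappa N$ and the lower bound on $W_*$ arise in the limit $\epsilon\to\infty$. In the original units, this is the limit $M\to\infty$ at a fixed radius. Thus more data do not remove the loss relative to the agnostic estimator.

We first collect some identities. We translate the means so that $\|\mu_j\|\le\epsilon$, and put
$$u_j=\mu_j/\|\mu_j\|,\qquad\xi_j=\langle u_j,Z_j\rangle,\qquad D=\max_j\|Z_j\|,\qquad t=\sqrt{2\log N},$$
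with an arbitrary unit vector $u_j$ if $\mu_j=0$. For any center $c$, the projection of $X_j$ onto the ball $B(c,\epsilon)$ is
$$\hat\mu_j=X_j-g_jv_j,\qquad\rho_j=\|X_j-c\|,\quad v_j=\frac{X_j-c}{\rho_j},\quad g_j=(\rho_j-\epsilon)_+.\tag{1}$$
We call task $j$ *active* if $g_j>0$. Its excess error satisfies
$$\Delta_j:=\|\hat\mu_j-\mu_j\|^2-\|Z_j\|^2=g_j^2-2g_j\langle v_j,Z_j\rangle\le(\|\mu_j-c\|-\epsilon)_+^2\le\|c\|^2.\tag{2}$$
Indeed, $g^2-2ga\le(g-a)_+^2$ for $g\ge0$, and an active task has $g_j-\langle v_j,Z_j\rangle=\langle v_j,\mu_j-c\rangle-\epsilon$.

The solution of (PCL) has the form (1), with $c$ minimizing $\sum_jg_j^2$. Hence
$$\sum_jg_jv_j=0.\tag{3}$$
If some task is active, $c$ is therefore a convex combination of the active $X_j$. Expanding $\|X_j\|^2$ around $c$ and summing over active tasks gives
$$\sum_j\frac{g_j}{\rho_j}\big(\|X_j\|^2-\rho_j^2-\|c\|^2\big)=0,\qquad\text{so}\qquad\|c\|^2\le\max_j\|X_j\|^2-\epsilon^2.\tag{4}$$
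We use standard Gaussian concentration, Bernstein and maximal inequalities from [10].

### A. A case of three groups of tasks

Let $d\ge2$ and $0<\alpha<1$. In the first two coordinates, define
$$u_1=(0,1),\qquad u_\pm=(\pm\sqrt{1-\alpha^2},-\alpha).\tag{5}$$
Set $\mu_1=\epsilon u_1$, and divide the other tasks as evenly as possible between $\epsilon u_+$ and $\epsilon u_-$. The origin lies in the convex hull of these points, so $r(\mu)=\epsilon$. The two large groups are almost antipodal. They can gain a little room for their noise by moving the center a long way down, and only task 1 resists.

*The lower bound $\kappa N$.* We use the low-noise reduction to a tangent cone (cf. [11]). The error vector $\hat\mu-\mu$ is the projection of $Z$ onto
$$\{\delta:\ \exists c\ \ \forall j,\ \ \langle u_j,\delta_j-c\rangle+\|\delta_j-c\|^2/(2\epsilon)\le0\}.$$
These convex sets increase with $\epsilon$. Their union is dense in the polyhedral cone obtained by dropping the quadratic term. As $\epsilon\to\infty$, the error thus converges to the projection of $Z$ onto that cone, which has the form
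$$\delta_j=Z_j-g_ju_j,\qquad g_j=(\xi_j-\langle u_j,c\rangle)_+,\qquad\sum_jg_ju_j=0.\tag{6}$$
By the last equation, the sums of $g_j$ over the two large groups have a common value $G$, and $g_1=2\alpha G$.

Choose $\alpha^2=\beta/(N\psi(\beta))$, so that $\alpha N\psi(\beta)=\beta/\alpha=\sqrt{\kappa N}$. There are two cases.

- If $\langle u_+,c\rangle\le\beta$ or $\langle u_-,c\rangle\le\beta$, then $G$ is at least the sum of $(\xi_j-\beta)_+$ over the corresponding group. Both such sums are $(1+o_P(1))N\psi(\beta)/2$.
- Otherwise, $u_++u_-=-2\alpha u_1$ gives $-\langle u_1,c\rangle>\beta/\alpha$, and so $g_1\ge\xi_1+\beta/\alpha$.

In either case $g_1\ge(1-o_P(1))\sqrt{\kappa N}$. The part of $Z_1$ orthogonal to $u_1$ is unchanged in (6), so Fatou's lemma yields
$$W_{\rm CL}\ge d-1+\mathbb E(g_1-\xi_1)^2\ge d+(\kappa-o(1))N.$$

*The lower bound $2d$.* Let $d\ge\kappa N$. Fix a small $\alpha<1/4$ in (5), and take $\epsilon=(1-\alpha)\sqrt d/\alpha$. With probability tending to one, all $\|Z_j\|^2$ equal $(1+o(1))d$, the first two coordinates of all $Z_j$ are $o(\sqrt d)$, and the average of $Z_2,\dots,Z_N$ has norm $o(\sqrt d)$. The mean squared distance of $X_2,\dots,X_N$ from their average is then
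$$(1-\alpha^2)\epsilon^2+d+o(d)\ge\epsilon^2+\alpha d.$$
Their mean squared distance from $c$ is no smaller. Hence some task is active, $c$ is in the convex hull of the data, and all $\rho_j\le3\epsilon$. Consequently
$$\sum_{j\ge2}g_j\ge\sum_{j\ge2}\frac{\rho_j^2-\epsilon^2}{4\epsilon}\ge\frac{(N-1)\alpha d}{4\epsilon}.$$

Suppose that $\langle u_1,c\rangle>-(1-\alpha)\alpha\epsilon$. Then $\langle u_1,v_j\rangle\le-\alpha^2/4$ for all $j\ge2$, and (3) gives $g_1\ge(\alpha^2/4)\sum_{j\ge2}g_j$. For large $N$ this contradicts $g_1\le3\epsilon$. Therefore $\langle u_1,c\rangle\le-(1-\alpha)\alpha\epsilon$, which gives $g_1\ge((1-\alpha)^2-o(1))\sqrt d$.

By (4), $\|c\|^2\le(1+o(1))d$, so $\langle v_1,Z_1\rangle\le(2+o(1))d/\epsilon\le3\alpha\sqrt d$. Now (2) gives $\Delta_1\ge(1-O(\alpha))d$. Since $\alpha$ is arbitrary, $W_{\rm CL}\ge(2-o(1))d$.

*Tuning the radius.* To prove Claim 2, take (5) with $\alpha=N^{-1/2}$, and define $g_j$ using the radius $\hat\epsilon$. Let $h_j=\min\{g_j,\|Z_j\|\}$. On the event $\mathcal A=\{\sum_j\|Z_j\|\le\alpha\epsilon/8\}$, we show that
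$$g_1\ge\frac{\alpha}{16}\sum_jh_j.\tag{7}$$
This is trivial if no task is active. Otherwise $\hat\epsilon<r(X)\le\epsilon+\alpha\epsilon/8$, and all $\rho_j\le3\epsilon$. If $\langle u_1,c\rangle\ge-\alpha\epsilon/2$, then $\langle u_1,v_j\rangle\le-\alpha/8$ for $j\ge2$, and (3) gives $g_1\ge(\alpha/8)\sum_{j\ge2}g_j$. If $\langle u_1,c\rangle<-\alpha\epsilon/2$, then $g_1\ge\alpha\epsilon/4\ge\sum_j\|Z_j\|$. Both cases imply (7).

By (2), $-\Delta_j\le2h_j\|Z_j\|\le2h_j^{1/2}\|Z_j\|^{3/2}$. By Cauchy–Schwarz, an average gain of $\gamma$ therefore forces
$$\mathbb E\sum_jh_j\ge\frac{N\gamma^2}{4\,\mathbb E\|Z_1\|^3}.$$
Choose $\epsilon$, independently of the rule, so large that $\mathbb E[\sum_j\|Z_j\|;\mathcal A^c]\le1$. Then (7) gives
$$\sqrt{\mathrm{mse}_1}\ge\mathbb Eg_1-\sqrt d\ge\frac{\gamma^2\sqrt N}{64\,\mathbb E\|Z_1\|^3}-1-\sqrt d,$$
which proves Claim 2. ∎

### B. Upper bounds for cross-learning

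We now complete the proof of Claim 1. Let $n=N+d$ and $L=\log^2n$, and let $\tilde O$ hide powers of $L$. Consider the event $\mathcal E$ on which
$$\max_j|\xi_j|\le L,\qquad\max_j\big|\|Z_j\|^2-d\big|\le L\sqrt d,\qquad\sum_j(\xi_j)_+^2\le N/2+L\sqrt N.$$
The probability of its complement decays faster than any power of $n$. The total squared error is at most $\sum_j\|Z_j\|^2$, so the complement contributes $o(1)$ to $\mathrm{mse}_i$. We work on $\mathcal E$ and assume that task $i$ is active, since otherwise $\Delta_i=0$.

With $A_j=2\epsilon(\xi_j)_++L\sqrt d$, we have $\|X_j\|^2\le\epsilon^2+d+A_j$. Thus (4) gives
$$\sum_j\frac{g_j}{\rho_j}\big(A_j+d-\|c\|^2-g_j(\rho_j+\epsilon)\big)\ge0,\qquad\|c\|^2\le d+2\epsilon L+L\sqrt d.\tag{8}$$

*All dimensions.* If $\epsilon\le n^{2/3}$ or $\|c\|^2\le d$, then (2) and (8) give $\Delta_i\le d+\tilde O(n^{2/3})$. Otherwise, each term of the sum in (8) is at most
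$$\frac{A_j^2}{4\rho_j(\rho_j+\epsilon)}\le\frac{A_j^2}{8\epsilon^2},$$
and these bounds add up to at most $N/4+\tilde O(n^{5/6})$. Isolating the term $j=i$, we obtain
$$(1+\epsilon/\rho_i)\,g_i^2\le N/4+\tilde O(n^{5/6})+3Lg_i.$$
Hence $g_i=O(\sqrt n)$. It follows that $\epsilon/\rho_i=1-O(n^{-1/6})$, and so $g_i^2\le N/8+\tilde O(n^{5/6})$. Moreover,
$$\langle v_i,Z_i\rangle=\frac{\|\mu_i\|\xi_i+\|Z_i\|^2-\langle c,Z_i\rangle}{\rho_i}\ge-L-\frac{\|c\|^2}{4\epsilon}\ge-\tilde O(n^{1/3}).$$
In all cases, then, $\Delta_i\le\max\{d,N/8\}+\tilde O(n^{5/6})$, as required.

*The sharp constant.* Let $d\le N/\log^{17}N$, so that $d\le N/L^8$ for large $N$. If $\epsilon\le N/L^2$, then (2) and (8) give $\Delta_i\le o(N)$. Assume therefore that $\epsilon>N/L^2$, and put $\eta=10/L^2$. We have $\|c\|^2\le3\epsilon L$ and $\|Z_j\|^2\le2Ld$. An active task satisfies $\|v_j-u_j\|\le2\|Z_j-c\|/\rho_j$, and hence
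$$|\langle v_j,Z_j\rangle-\xi_j|\le10L\sqrt{d/\epsilon}\le\eta.$$

Define $p_j=\langle v_j,Z_j\rangle-g_j$ and $b_j=\epsilon-\|\mu_j-c\|$. For an active task, $p_j=\epsilon-\langle v_j,\mu_j-c\rangle\ge b_j$. Expanding $\|Z_j\|^2=\|\rho_jv_j-(\mu_j-c)\|^2$ gives $\|Z_j\|^2\ge2\rho_j(p_j-b_j)$, so $p_j\le b_j+\eta$.

Let $\tilde b_j$ be the largest multiple of $\eta$ in $[0,2L]$ that does not exceed $(b_j)_+$. If $g_jp_j>0$, then $g_j,p_j\le2L$ and $\tilde b_j\le p_j\le\tilde b_j+2\eta$. In that case we also have $g_j\le(\xi_j-\tilde b_j)_++\eta$. Thus every task satisfies
$$g_jp_j\le\tilde b_j(\xi_j-\tilde b_j)_++6\eta L.$$

The vector $\tilde b$ is determined by which of at most $NL^3$ fixed balls contain $c$. The map $c\mapsto(c,\|c\|^2)$ turns these balls into half-spaces of $\mathbb R^{d+1}$. Hence $\tilde b$ ranges over a deterministic set of size $e^{O(d\log N)}$. For each member of this set, $\sum_j\tilde b_j(\xi_j-\tilde b_j)_+$ is nonnegative, has mean at most $\kappa N$, and is $2L\sqrt N$-Lipschitz in $\xi$. The maximum $S$ of these sums therefore satisfies
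$$\mathbb ES\le\kappa N+O(L\sqrt{Nd\log N})=\kappa N+o(N).$$

The projection inequality $\langle X-\hat\mu,\hat\mu-\mu\rangle\ge0$ reads $\sum_jg_jp_j\ge0$. Consequently
$$g_i^2-2Lg_i\le-g_ip_i\le S+6N\eta L.$$
It follows that $\mathbb E[g_i^2;\mathcal E]\le(\kappa+o(1))N$. Since $\Delta_i\le g_i^2+4Lg_i$, we conclude that $\mathrm{mse}_i\le(\kappa+o(1))N$.

*The scalar case.* If $d=1$ and some task is active, (3) gives active tasks on both sides of $c$. Then $|c|\le D$, and (2) yields $\mathrm{mse}_i\le1+\mathbb ED^2=(2+o(1))\log N$.

Conversely, take $u_1=1$ and $u_j=-1$ for $j\ge2$ in (6). For every $b$, distinguishing $-c>b$ from $-c\le b$ gives
$$g_1\ge\min\Big\{\xi_1+b,\ \sum_{j\ge2}(\xi_j-b)_+\Big\}.$$
For $b=\theta t$ with fixed $\theta\in(0,1)$, the sum exceeds a positive power of $N$ with probability tending to one. Thus $W_{\rm CL}\ge(\theta^2-o(1))t^2$. Letting $\theta\to1$ completes the proof of Claim 1. ∎

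### C. A lower bound for every feasible estimator

For the lower bound in Claim 3, we place the tasks near the vertices of a simplex and push one of them outward by an undetectable amount. A ball of the true radius cannot cover all the places where that task might be.

Put
$$k=\min\{d+1,\lceil t\rceil\},\quad n=\lfloor N/k\rfloor,\quad\omega=t^{1/3},\quad a=\sqrt{2\log n}-\omega,\quad b=(1-1/k)a.$$
Let $e_1,\dots,e_k$ be unit vectors with $\sum_le_l=0$ and pairwise inner products $-1/(k-1)$. Write $P_l=I_d-e_le_l^\top$.

Form $k$ groups of $n$ tasks, and put any remaining means at the origin. Choose a grouped task $J$ uniformly at random, and call its group $l_*$. For task $j$ in group $l$, set
$$\nu_j=\big(\epsilon-a/k+a\mathbf 1[j=J]\big)e_l+T_j,$$
where the $T_j\sim\mathcal N(0,A^2P_l)$ are independent.

*The radius.* The quantity $\langle e_l,\nu_j-be_{l_*}\rangle$ equals $\epsilon$ for $j=J$ and for all tasks in groups $l\ne l_*$. It equals $\epsilon-a$ for the rest of group $l_*$. Pick one task from each group, including $J$. For any center $c$, the average of $\langle e_l,\nu_j-c\rangle$ over these tasks is $\epsilon$. Hence, for $\epsilon\ge a$,
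$$\epsilon\le r(\nu)\le\sqrt{\epsilon^2+(a+\max\nolimits_j\|T_j\|)^2}.$$
The means $\mu=\epsilon\nu/r(\nu)$ thus have radius exactly $\epsilon$. For each $(J,T)$, we also have $\mu-\nu\to0$ as $\epsilon\to\infty$.

The worst-task risk of an estimator is at least its Bayes risk for $\mu_J$ under the loss
$$\ell(\delta)=\min\{\|P_{l_*}\delta\|^2,B\}+\min\{\langle e_{l_*},\delta\rangle^2,kb^2\}\le\|\delta\|^2.$$
This loss is bounded and Lipschitz. Replacing $\mu$ by $\nu$, both in the loss and in the law of $X$, therefore changes the Bayes risk by an amount that vanishes as $\epsilon\to\infty$, uniformly over estimators. We bound the two terms under $\nu$.

*The tangential term.* Given $X$ and $J$, the vector $T_J$ is Gaussian with covariance $\frac{A^2}{1+A^2}P_{l_*}$. By Anderson's inequality, a ball of given radius has the largest Gaussian probability when it is centered at the mean. The first term thus has expectation at least $\mathbb E\min\{\frac{A^2}{1+A^2}\chi^2_{d-1},B\}$. This tends to $d-1$ as $A,B\to\infty$.

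*The radial term.* Let $\hat c$ be the center of the smallest ball containing the output. Feasibility gives $\langle e_{l_*},\nu_J-\hat\mu_J\rangle\ge b-\langle e_{l_*},\hat c\rangle$. The second term is therefore at least $f_{l_*}$, where
$$f_l=\min\{(b-\langle e_l,\hat c\rangle)_+^2,\ kb^2\}.$$
We always have $\frac1k\sum_lf_l\ge b^2$. This is immediate if some $f_l$ equals $kb^2$. Otherwise it follows from Jensen's inequality and $\sum_le_l=0$.

Let $Q_l$ be the law of $X$ given $l_*=l$, and let $Q_0$ be its law when no task is pushed. Their likelihood ratio is
$$\Lambda_l=\frac1n\sum_{j\in\text{group }l}e^{a\zeta_j-a^2/2},\qquad\zeta_j=\langle e_l,X_j\rangle-\epsilon+a/k,$$
and the $\zeta_j$ are independent standard normals under $Q_0$.

We use the truncated second moment method of sparse detection [12]. The terms with $\zeta_j>a+\omega$ have total mean $\mathbb P(\xi>\omega)\le e^{-\omega^2/2}$. The remaining terms have total variance at most $n^{-1}e^{a^2/2+a\omega}=e^{-\omega^2/2}$. Hence $\mathbb E_{Q_0}|\Lambda_l-1|\le3e^{-\omega^2/4}$, and
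$$\frac1k\sum_l\mathbb E_{Q_l}f_l\ge b^2-3kb^2e^{-\omega^2/4}=b^2-o(1).$$

Finally, $a=t-O(t^{1/3})$ and $1-1/k\ge\frac d{d+1}-1/t$. Letting $\epsilon\to\infty$ and then $A,B\to\infty$, we obtain
$$W_*\ge d+\Big(\frac d{d+1}\Big)^2t^2-O(t^{4/3}).\tag{9}$$

## III. Algorithm Construction

In Section II-A, many small residuals outweigh a single large one. We prevent this by choosing the center with an exponential loss, which is an instance of tilted risk minimization [13].

> **Algorithm 1: Cross-learning with a tilted center**
>
> 1. If $4\epsilon^2\le d+2\log N$, return the average of the $X_j$ for every task.
> 2. Otherwise, compute $c=\arg\min_c\sum_j\exp(s\|X_j-c\|^2)$, with $s=\log N$.
> 3. Return the projections (1) of the $X_j$ onto $B(c,\epsilon)$.

The output is feasible. The center is a convex combination of the data, so it can be computed from their inner products with $N$ variables, like the dual projection of [1].

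**Claim 4.** *There is an absolute constant $C$ such that, for all $N\ge2$, $d\ge1$ and $r(\mu)\le\epsilon$, Algorithm 1 satisfies $\max_i\mathrm{mse}_i\le d+2\log N+C$.*

In step 1 the error is at most $4\epsilon^2(1-1/N)^2+d/N\le d+t^2$. We may therefore assume that $4\epsilon^2>d+t^2$.

*The weights.* Let $\lambda_j\propto e^{s\rho_j^2}$ have sum one. Stationarity gives $c=\sum_j\lambda_jX_j$. Every weight is at most $1/2$. Indeed, $\lambda_i>1/2$ would make $\rho_i$ strictly the largest distance, which contradicts $\lambda_i\rho_i\le\sum_{j\ne i}\lambda_j\rho_j$.

Next, $s\rho_i^2\le\log\sum_je^{s\rho_j^2}=s\sum_j\lambda_j\rho_j^2-\sum_j\lambda_j\log\lambda_j$. The entropy is at most $s$, and $c$ minimizes the $\lambda$-weighted squared distance to the data. Thus
$$\rho_i^2\le1+\sum_j\lambda_j\|X_j\|^2.\tag{10}$$

*Stein's identity.* By the implicit function theorem, $c$ is smooth, and its Jacobian with respect to $X_i$ is
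$$\mathsf J=H^{-1}H_i,\qquad H_j=\lambda_j\big(I_d+2s(X_j-c)(X_j-c)^\top\big),\qquad H=\sum_jH_j.$$
Put $m=1-\lambda_i\in[1/2,1]$ and $x=g_i/\rho_i$, with $x=0$ if task $i$ is inactive. For an active task, let $P=I_d-v_iv_i^\top$. Since $H\succeq H_i$ and $v_i$ is an eigenvector of $H_i$, we have $v_i^\top\mathsf Jv_i\le1$. Since $H\succeq I_d$ and $H_iP=\lambda_iP$, we have $\operatorname{tr}(P\mathsf J)\le\lambda_i(d-1)$. Therefore
$$\operatorname{div}_{X_i}(g_iv_i)=\operatorname{tr}\big[(v_iv_i^\top+xP)(I_d-\mathsf J)\big]\ge m(d-1)x.$$
On the inactive set the divergence vanishes almost everywhere.

The field $F=g_iv_i$ is locally Lipschitz, and both it and its derivative grow at most polynomially. Stein's identity $\mathbb E\langle Z_i,F\rangle=\mathbb E\operatorname{div}_{X_i}F$ [14] and (2) now give
$$\mathrm{mse}_i\le d+2+\mathbb E[g_i^2-2mdx].\tag{11}$$

*A rate function.* Define
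$$R(q)=\sup_{0\le y<1}\Big\{yq-\frac{\epsilon^2y}{1-y}+d\log(1-y)\Big\}.$$
This function is nonnegative, nondecreasing, convex and 1-Lipschitz. The noncentral chi-squared moment generating function gives $\mathbb P(\|X_j\|^2\ge q)\le e^{-R(q)/2}$. Hence $R_j=R(\|X_j\|^2)$ satisfies $\mathbb P(R_j\ge z)\le e^{-z/2}$, and
$$\mathbb ER_i\le2,\qquad\mathbb E\max_jR_j\le2\log N+2.$$

We show that, for $0<x\le0.7$,
$$m\,(g_i^2-2mdx)\le R(\rho_i^2).\tag{12}$$
Take $y=\theta x$ with $\theta=(6m-1)/5$. Since $\epsilon=(1-x)\rho_i$,
$$R(\rho_i^2)\ge g_i^2\Big(1-\frac{(1-\theta)^2}{1-y}\Big)+d\log(1-y).$$
Here $(1-\theta)^2=1.44(1-m)^2$, and $1-y\ge0.3+0.84(1-m)\ge1.44(1-m)$. The first term is thus at least $mg_i^2$.

It remains to check that $-\log(1-\theta x)\le2m^2x$. By convexity it suffices to take $x=0.7$, where the inequality reads
$$1.4m^2+\log(1.14-0.84m)\ge0.$$
At $m=1/2$ the left side is $0.35+\log0.72>0$. It is nondecreasing on $[1/2,1]$, because $m(1.14-0.84m)\ge0.3$ there. This proves (12).

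By (10) and the properties of $R$,
$$R(\rho_i^2)\le1+m\max_jR_j+(1-m)R_i.$$
Dividing by $m\ge1/2$, we see that the event $x\le0.7$ contributes at most $\mathbb E[2+\max_jR_j+R_i]\le2\log N+6$ to the expectation in (11).

*The remaining event.* Let $V=(\max_j\|X_j\|-\sqrt{\epsilon^2+d}-t)_+$. Gaussian concentration and a union bound give $\mathbb EV^2\le2$. Since $4\epsilon^2>d+t^2$, we have $\sqrt{\epsilon^2+d}+t\le\sqrt{10}\,\epsilon$, so (10) gives $\rho_i\le\sqrt{10}\,\epsilon+V+1$.

If $x>0.7$, then $\rho_i>10\epsilon/3$. As $10/3-\sqrt{10}>1/6$, this forces $\epsilon\le6(V+1)$, and hence $g_i\le14(V+1)$. This event contributes at most an absolute constant to (11), which proves Claim 4. ∎

### A. The sharp constant in low dimension

If $d\ge t^{2/3}$, then $t^2-(\frac d{d+1})^2t^2\le2t^{4/3}$, so Claim 4 matches (9). For $d<t^{2/3}$ we use a different center.

> **Algorithm 2: Cross-learning with a centroid**
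>
> 1. Set $\tau=\sqrt d+t+1$ and $K=\bigcap_jB(X_j,\epsilon+\tau)$.
> 2. If $K$ has nonempty interior, let $c$ be its centroid. Otherwise, let $c$ be the center of the smallest ball containing the data.
> 3. Return the projections (1) of the $X_j$ onto $B(c,\epsilon)$.

Suppose first that $D<\tau$, so that the origin is interior to $K$. The Minkowski–Radon theorem states that a convex body $K\subset\mathbb R^d$ with centroid $c$ satisfies $-(K-c)\subset d\,(K-c)$ [15]. Applied to the point $0\in K$, it gives $c=\frac d{d+1}z$ for some $z\in K$. Hence
$$\|\mu_i-c\|\le\frac{\|\mu_i\|+d\,\|\mu_i-z\|}{d+1}\le\epsilon+\frac d{d+1}\big(\tau+\|Z_i\|\big).$$

If $D\ge\tau$, both choices of center satisfy $\|X_i-c\|\le\epsilon+D$, so (2) gives $\Delta_i\le4D^2$. Since $\mathbb P(D>\sqrt d+t+w)\le e^{-tw-w^2/2}$ for $w\ge0$, this event contributes $O(\tau^2e^{-t})=o(1)$. By (2),
$$\mathrm{mse}_i\le d+\Big(\frac d{d+1}\Big)^2\big(t+1+2\sqrt d\big)^2+o(1)=d+\Big(\frac d{d+1}\Big)^2t^2+O(t^{4/3}).$$
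Together with (9), this completes the proof of Claim 3. ∎

## IV. Conclusion

For Gaussian means, the guarantee that the true radius helps every task does not extend to many tasks, either for cross-learning or for any other estimator obeying its constraint. In fixed dimension $d\ge2$, the worst-case excess error of cross-learning is asymptotically $\kappa N$. The smallest possible worst-case excess is asymptotically $2(\frac d{d+1})^2\log N$, and changing the center of the ball attains it. For $d\ge N/8$ and large $N$, cross-learning can double the error of a task, whereas the relative excess of Algorithm 1 vanishes.

Our guarantees for the new estimators concern the worst task, and we do not claim that they keep the average gain of (PCL). For $N/\log^{17}N<d<N/8$, Claim 1 determines the excess error of cross-learning only up to a factor $1/(8\kappa)<1.24$.
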